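# Optimal Sample-Split Estimation of the Expected Conditional Covariance in Proportional-Dimensional Gaussian Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the Expected Conditional Covariance (ECC) can be estimated once a sample splitting scheme has been fixed. We use the model of McGrath, Mukherjee, Mukherjee and Wang: two linear regressions on standard Gaussian covariates, Gaussian errors with unit variances, and $p/N\to c\in(0,\infty)$. For every scheme built on a fixed number of folds, we find the exact local asymptotic minimax risk over all nuisance learners, scores and bias corrections that the scheme allows.

For one training fold and one evaluation fold, this risk has a closed form. An adaptive unbiased estimator attains it on compact parameter sets, with residuals from prediction-optimal ridge regressions of two linear combinations of the responses. The two-split estimators of McGrath et al. miss the bound by a factor that grows at least linearly in $c$, for all fixed penalties.

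For cross-fitting with $K$ equal folds and a nonzero regression coefficient, the best possible risk exceeds the unrestricted one by $\exp\{-\Gamma K+o(K)\}$, with an explicit $\Gamma>0$.

## 1 Introduction

Double machine learning fits nuisance functions on one part of a sample and averages a score over another part [2]. When the fits converge quickly, exchanging the roles of the parts recovers full efficiency [2, 3], and the number of folds matters only at second order [4]. When they converge slowly, the rate of the final estimator depends on how the sample is split and how the fits are tuned [5–7].

If the dimension is proportional to the sample size, the fits are in general inconsistent, and these choices affect the leading term of the variance. Jiang et al. [8] showed this for the cross-fitted augmented inverse probability weighted estimator. McGrath, Mukherjee, Mukherjee and Wang [1] studied it for the ECC. They constructed six debiased ridge estimators from three scores and two ways of splitting. They computed the limiting variances and found that the best penalty for prediction need not be the best for inference. They left open what other learners and debiasing methods could achieve.

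These works evaluate particular estimators. The lower bounds of [9] allow arbitrary learners, but concern rates. Estimators of residual variances and covariances that avoid splitting are studied in [10–14]. To our knowledge, no published result gives the smallest variance available within a prescribed splitting scheme in this regime. This paper computes that variance in the Gaussian model of [1].

### 1.1 Our Contributions

All results concern the Gaussian linear model (1), with known covariate distribution.

- **The exact constant for every scheme.** For a fixed number of folds, Theorem 1 identifies the local asymptotic minimax risk through a quadratic minimization problem on words in the fold labels. The lower bound assumes no unbiasedness, stability or form of the learners.

- **A complete solution for one split.** This scheme contains all six estimators of [1]. Theorem 2 gives its constant in closed form, and Theorem 3 attains it adaptively on compact parameter sets. At fixed signal strengths the constant is $O(c)$ as $c\to\infty$. The two-split estimators of [1] have variance at least of order $c^2$ for all fixed penalties (Proposition 4).

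- **The sharp exponent for cross-fitting.** If a regression coefficient is nonzero, the excess risk of the best estimator with $K$ equal folds decays exponentially in $K$. Theorem 5 gives the exponent.

The U-statistics in our upper bound are of the type used in [15, 16]. Optimizing spectral weights under unbiasedness constraints appears in [12], and priors on spheres are used for ridge regression in [19]. Our lower bound extends the integration by parts behind the van Trees inequality [17] to data-dependent directions, in the spirit of [18]. We combine it with the observation that a splitting scheme forces certain Hoeffding components [20] of an estimator to vanish.

## 2 Problem Setup

We observe i.i.d. copies $O_1,\dots,O_N$ of $(X,A,Y)$, where

$$
Z=\begin{pmatrix}A\\Y\end{pmatrix}=B^\top X+e,\qquad X\sim\mathcal N(0,I_p),\qquad e\sim\mathcal N(0,\Sigma_\rho),\qquad \Sigma_\rho=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}.\tag{1}
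$$

Here $e$ is independent of $X$, the matrix $B=(\alpha,\beta)\in\mathbb R^{p\times2}$ is unknown, $|\rho|<1$, and $p/N\to c\in(0,\infty)$. The ECC is $\mathbb E\operatorname{cov}(A,Y\mid X)=\rho$. This is the model in which [1] computes limiting variances. We normalize by the total sample size $N$, whereas [1] uses the size $n$ of one fold.

### 2.1 Sample Splitting

Partition $\{1,\dots,N\}$ into deterministic folds $\mathcal D_1,\dots,\mathcal D_K$, with $K$ fixed and $|\mathcal D_k|/N\to\pi_k>0$. A **scheme** is a set $\mathcal A\subseteq\{0,1,2,\dots\}^K$ that is closed under decreasing coordinates and contains a vector with sum two. An index set $S$ is *admissible* if $(|S\cap\mathcal D_k|)_{k\le K}\in\mathcal A$. Let $\mathcal C(\mathcal A)$ be the class of all statistics

$$
\sum_{S\text{ admissible}}T_S(O_i:i\in S),\qquad T_S\text{ real-valued and measurable}.
$$

There are three main examples.

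- **One split:** $K=2$ and $\mathcal A=\{n_2\le1\}$. The class consists of the averages $|\mathcal D_2|^{-1}\sum_{i\in\mathcal D_2}\psi_i(O_i;\mathcal D_1)$, where the scores depend on the training data in any way. It contains the two-split estimators of [1], with $\pi_1=1/2$. It contains their three-split estimators after merging the two training folds, with $\pi_1=2/3$.

- **$K$-fold cross-fitting:** $\mathcal A=\{\min_kn_k\le1\}$. This class contains every sum $\sum_k\sum_{i\in\mathcal D_k}\psi_k(O_i;\text{data outside }\mathcal D_k)$.

- **No splitting:** $\mathcal A$ contains all vectors, and every estimator is allowed.

U-statistics of bounded order give another scheme.

We say that an estimator $\hat\theta$ **follows** $\mathcal A$ on a parameter set if, for each parameter in the set, there is $T\in\mathcal C(\mathcal A)$ such that $\sqrt N(\hat\theta-T)\to0$ in probability, uniformly over the set. The statistic $T$ may depend on the parameter. Thus asymptotically negligible modifications of a split estimator are covered.

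### 2.2 Local Parameters

Write $G=B^\top B$. Fix $|\rho_0|<1$ and $G_0\succeq0$, and put

$$
\Theta_\delta=\{(B,\rho):|\rho|<1,\ |\rho-\rho_0|\le\delta,\ \|G-G_0\|\le\delta\}.
$$

This localizes the four scalars on which the variances in [1] depend. Choose a matrix $M$ and numbers $s_1\ge s_2\ge0$ with

$$
M\Sigma_{\rho_0}M^\top=I_2,\qquad MG_0M^\top=\operatorname{diag}(s_1,s_2),\qquad\text{and put}\quad H=M\begin{pmatrix}0&1\\1&0\end{pmatrix}M^\top .
$$

The transformed responses $(Z^1,Z^2)^\top=MZ$ have noise covariance $\Sigma=I_2+(\rho-\rho_0)H$.

For $\gamma>0$ and $s\ge0$, let $r=r_\gamma(s)\ge0$ and $q=q_\gamma(s)$ be the unique solution of

$$
r=s(1-q),\qquad q=\frac{r}{\gamma(1+r)}.
$$

Then $0\le q<\min(1,1/\gamma)$, the function $q$ increases with $s$, and

$$
\gamma q=s(1-q)(1-\gamma q).\tag{2}
$$

The number $r$ is the limiting error of prediction-optimal ridge regression at aspect ratio $\gamma$, signal strength $s$ and unit noise variance [19].

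## 3 Main Results

### 3.1 The Minimax Variance of a Scheme

A *word* is a string $w=w_1\cdots w_m$ of fold labels, with length $|w|=m\ge1$. It is admissible if its vector of letter counts lies in $\mathcal A$. Put $\pi_w=\prod_j\pi_{w_j}$. For a function $f$ on words, define

$$
\bar f_m=\sum_{|w|=m}\pi_wf(w),\qquad \|f\|^2=\sum_wc^{|w|-1}\pi_wf(w)^2,
$$

$$
\nabla_Lf(w)=f(w)-\sum_k\pi_kf(kw),\qquad \nabla_Rf(w)=f(w)-\sum_k\pi_kf(wk).
$$

These two operators commute. By Jensen's inequality, each has norm at most $1+c^{-1/2}$.

Words index a family of unbiased estimators. Let $\mathcal I_w$ be the set of tuples of distinct indices with $i_j\in\mathcal D_{w_j}$, and put $Q_i=X_iX_i^\top-I_p$. Fix $a,b\in\{1,2\}$. Let $\bar U_w$ be the average over $\mathcal I_w$ of $Z^a_{i_1}Z^b_{i_1}$ if $m=1$, and of

$$
Z^a_{i_1}X_{i_1}^\top Q_{i_2}\cdots Q_{i_{m-1}}X_{i_m}Z^b_{i_m}
$$

if $m\ge2$. For finitely supported $f$ with $\bar f_1=\bar f_2=1$, the statistic

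$$
U_{ab}=\sum_w(-1)^{|w|-1}\pi_wf(w)\bar U_w\tag{3}
$$

is unbiased for $\Sigma_{ab}$. We will see that its variance is governed by

$$
\mathcal E_{s,t}(f)=\|f\|^2+s\|\nabla_Lf\|^2+t\|\nabla_Rf\|^2+st\|\nabla_L\nabla_Rf\|^2 .
$$

This leads to the constants

$$
v_{\mathcal A}(s,t)=\inf\{\mathcal E_{s,t}(f):\bar f_1=\bar f_2=1,\ f=0\text{ on inadmissible words}\},
$$

$$
v_{ab}=v_{\mathcal A}(s_a,s_b),\qquad V_{\mathcal A}=\Big(\frac12\sum_{a,b}\frac{H_{ab}^2}{v_{ab}}\Big)^{-1}.\tag{4}
$$

The function $v_{\mathcal A}$ is finite, symmetric, nondecreasing and at least one. The constant $V_{\mathcal A}$ does not depend on the choice of $M$. If $\rho_0=0$ and $\alpha\perp\beta$, it equals $v_{\mathcal A}(\|\alpha\|^2,\|\beta\|^2)$.

Unbiased estimators $U_{ab}=U_{ba}$ of $\Sigma_{ab}$ combine into an unbiased estimator of $\rho$:

$$
\hat\theta=\rho_0+\frac{V_{\mathcal A}}2\sum_{a,b}\frac{H_{ab}}{v_{ab}}\big(U_{ab}-1_{a=b}\big).\tag{5}
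$$

Our first theorem shows that nothing else in the scheme does better.

**Theorem 1.** *Consider model (1), a scheme $\mathcal A$, and a point $(\rho_0,G_0)$.*

*(i) If $\hat\theta$ follows $\mathcal A$ on $\Theta_\delta$ for some $\delta>0$, then*

$$
\lim_{R\to\infty}\liminf_{N\to\infty}\sup_{\Theta_\delta}\mathbb E\min\{N(\hat\theta-\rho)^2,R^2\}\ge V_{\mathcal A}.
$$

*(ii) For every $\varepsilon>0$, there are $\delta>0$ and estimators $\hat\theta\in\mathcal C(\mathcal A)$, depending on $(\rho_0,G_0)$ but unbiased at every parameter, such that*

$$
\limsup_{N\to\infty}\sup_{\Theta_\delta}N\operatorname{var}(\hat\theta)\le V_{\mathcal A}+\varepsilon .
$$

### 3.2 One Split

Write $v_{\rm sp}$ and $V_{\rm sp}$ for the constants of the one-split scheme with training fraction $\pi=\pi_1$. Put $\gamma=c/\pi$, $\kappa=c/(1-\pi)$ and $r_u=r_\gamma(u)$. Let $\nu$ be the Marchenko–Pastur law with mean one and variance $1/\gamma$. For $s,t\ge0$, define

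$$
\chi(x)=\frac1{(1+sx)(1+tx)},\qquad \ell_u(x)=u+\kappa(1+r_u)(1+ux),
$$

$$
d_0=1+\frac{st}\gamma\int x\chi\,d\nu,\qquad d_1=1-\frac1\gamma\int(1-\chi)\,d\nu,\qquad D=\kappa(1+r_s)(1+r_t)+st\,d_1,
$$

and the quadratic polynomial

$$
J(\eta)=\int\Big\{(1+\eta x)^2+\frac{(\eta-s)^2x}{\ell_s}+\frac{(\eta-t)^2x}{\ell_t}\Big\}\chi\,d\nu+\frac{\gamma(d_0+\eta d_1)^2}{D}.
$$

**Theorem 2.** *For all $c>0$, $0<\pi<1$ and $s,t\ge0$,*

$$
v_{\rm sp}(s,t)=\frac1{\pi\min_{\eta\in\mathbb R}J(\eta)}.
$$

For example, $v_{\rm sp}(0,0)=1+c/\{1-(1-\pi)^2\}$.

The optimum can be attained without high-order U-statistics. Let $\mathbf X\in\mathbb R^{n_1\times p}$ and $\mathbf z^1,\mathbf z^2$ be the training design and transformed responses, and let $n_2=|\mathcal D_2|$. Put

$$
\mathsf K=\frac{\mathbf X\mathbf X^\top}p,\qquad \hat\beta^a[F]=\frac{\mathbf X^\top F(\mathsf K)\mathbf z^a}{n_1},\qquad F_s(x)=\frac{s}{\gamma(1+sx)}.
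$$

The fit $\hat\beta^a[F_{s_a}]$ is ridge regression with penalty $\gamma/s_a$, which is the prediction-optimal value found in [1]. With residuals $\hat e_i^a=Z_i^a-X_i^\top\hat\beta^a[F_{s_a}]$, set

$$
U_{ab}=\frac1{n_2}\sum_{i\in\mathcal D_2}\Big\{\omega\,\hat e_i^a\hat e_i^b+\hat e_i^aX_i^\top\hat\beta^b[f_1]+\hat e_i^bX_i^\top\hat\beta^a[f_2]\Big\}+\frac{(\mathbf z^a)^\top g(\mathsf K)\mathbf z^b}{n_1}.\tag{6}
$$

Here $(s,t)=(s_a,s_b)$, the number $\eta$ minimizes $J$, and

$$
(g,f_1,f_2,\omega)=\frac1{J(\eta)}\Big((1+\eta x)\chi,\ \frac{\eta-s}{(1+tx)\ell_s},\ \frac{\eta-t}{(1+sx)\ell_t},\ \frac{\gamma(d_0+\eta d_1)}D\Big).\tag{7}
$$

In computing (6) and (7), we replace $\gamma$ and $\kappa$ by $p/n_1$ and $p/n_2$. We also replace $\nu$ by the expected spectral distribution $\nu_N$ of $\mathsf K$.

To remove the dependence on $(\rho_0,G_0)$, fix a compact set $\mathcal K\subset(-1,1)\times\{G\succeq0\}$. Reserve $\lfloor N^{2/3}\rfloor$ observations of $\mathcal D_1$ as a pilot sample, and leave them out of $\mathbf X$. On the pilot sample, let $\tilde G$ be the average of $Z_iX_i^\top X_jZ_j^\top$ over $i\ne j$, and let $\tilde\rho=\overline{AY}-\tilde G_{12}$. Use a point of $\mathcal K$ nearest to $(\tilde\rho,\tilde G)$ in place of $(\rho_0,G_0)$ in (5)–(7). Call the resulting estimator $\hat\theta^{\rm opt}$.

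**Theorem 3.** *In model (1), $\hat\theta^{\rm opt}$ is an unbiased one-split estimator of $\rho$, and*

$$
\sup_{(\rho,B^\top B)\in\mathcal K}\big|N\operatorname{var}(\hat\theta^{\rm opt})-V_{\rm sp}(\rho,B^\top B)\big|\to0 .
$$

The bias corrections in [1] are multiples of $\hat\alpha^\top\hat\beta$, and with them prediction-optimal tuning can be suboptimal. With the richer corrections in (6), nothing is lost by forming the residuals at the prediction-optimal penalty. The gain over the two-split estimators of [1] is unbounded.

**Proposition 4.** *Let $\pi=1/2$ and $\gamma=2c\ge4$. There is an absolute constant $a_0>0$ such that each of the three debiased two-split estimators of [1] satisfies $N\operatorname{var}(\hat\theta)\ge a_0\gamma^2$. This holds at every parameter of model (1), for all deterministic penalties at which the estimator is defined. In contrast, $V_{\rm sp}=O(\gamma)$ as $\gamma\to\infty$ with $(\rho_0,G_0)$ fixed.*

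### 3.3 Cross-Fitting

Write $v_\infty$ and $V_\infty$ for the constants without splitting, which serve as a benchmark. Write $V_K$ for the constant of cross-fitting with $K$ equal folds.

**Theorem 5.** *With $r_s=r_c(s)$ and $r_t=r_c(t)$,*

$$
v_\infty(s,t)=1+c(1+r_s)(1+r_t)-r_sr_t .
$$

*Suppose that $G_0\ne0$. Then $V_{\mathcal A}>V_\infty$ for every scheme that excludes some vector. Moreover, with $z=c\,q_c(s_1)^2\in(0,1)$,*

$$
\lim_{K\to\infty}\frac{\log(V_K-V_\infty)}K=-\Gamma(z),\qquad \Gamma(z)=\min_{x>0}\Big\{\frac xz-\log(e^x-1-x)\Big\}>0 .
$$

As an illustration, take $\rho_0=0$, orthogonal unit vectors $\alpha$ and $\beta$, and $c=1$. The formulas give $V_{\rm sp}\approx4.77$ for an equal split, and $V_\infty=1+\sqrt5\approx3.24$.

## 4 Conclusion

Theorems 1–3 determine how far the estimators of [1] can be improved while keeping an average over one evaluation fold. Theorem 5 shows how quickly the remaining cost disappears under optimal cross-fitting.

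Our proofs use Gaussian covariates with known covariance. We have proved adaptation, and found a ridge form of the optimal estimator, only for one split. The estimator of Theorem 3 uses both responses on the whole training sample. We do not determine whether fitting the two nuisance functions on separate folds carries a further cost.

## A Proof of Theorem 1

We work with the transformed responses, and use $B$, $G$ and $e$ for their coefficients, Gram matrix and errors. Thus $Z^a=\mu^a+e^a$, where $\mu^a=X^\top B_a$, and $\operatorname{cov}(e)=\Sigma=I_2+\tau H$ with $\tau=\rho-\rho_0$.

A *mark* is a linear combination of $e^1,e^2,\mu^1,\mu^2$. For marks $\xi$ and $\zeta$, put $W_i(\xi)=X_i\xi_i-\mathbb EX\xi$ and

$$
\Psi_{i_1\dots i_m}(\xi,\zeta)=\begin{cases}\xi_{i_1}\zeta_{i_1}-\mathbb E\xi\zeta,&m=1,\\ W_{i_1}(\xi)^\top Q_{i_2}\cdots Q_{i_{m-1}}W_{i_m}(\zeta),&m\ge2.\end{cases}
$$

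The expectations here are taken at the true parameter. These kernels are *degenerate*: integrating out any one observation gives zero. For finitely supported $f$, define

$$
P_w(\xi,\zeta)=N^{-|w|}\sum_{\mathbf i\in\mathcal I_w}\Psi_{\mathbf i}(\xi,\zeta),\qquad P_f=\sum_w(-1)^{|w|-1}f(w)P_w .
$$

Let $w^\dagger$ be the reversed word, and put $f^\dagger(w)=f(w^\dagger)$. Then $P_w(\xi,\zeta)=P_{w^\dagger}(\zeta,\xi)$. Lemma 6 in Appendix F gives

$$
N\,\mathbb E P_f(\xi,\zeta)P_g(\xi',\zeta')=\langle f,g\rangle\,\mathbb E\xi\xi'\,\mathbb E\zeta\zeta'+\langle f,g^\dagger\rangle\,\mathbb E\xi\zeta'\,\mathbb E\zeta\xi'+o(1).\tag{8}
$$

### A.1 Proof of the Upper Bound

The mean of $\bar U_w$ is $\Sigma_{ab}+G_{ab}$ for $m=1$, is $G_{ab}$ for $m=2$, and is zero for $m\ge3$. Hence (3) is unbiased. It belongs to $\mathcal C(\mathcal A)$ when $f$ vanishes on inadmissible words.

Let $\bar P_w$ be the average of $\Psi_{\mathbf i}$ over $\mathcal I_w$, so that $\pi_w\bar P_w=(1+o(1))P_w$. Substituting $XZ^a=W(Z^a)+B_a$ at the left end of the kernel, and likewise at the right end, gives

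$$
\bar U_w-\mathbb E\bar U_w=\bar P_w(Z^a,Z^b)+\bar P_{w_2\cdots w_m}(\mu^a,Z^b)+\bar P_{w_1\cdots w_{m-1}}(Z^a,\mu^b)+\bar P_{w_2\cdots w_{m-1}}(\mu^a,\mu^b).
$$

Terms with empty words are omitted. Summing over $w$, we obtain

$$
U_{ab}-\Sigma_{ab}=P_f(e^a,e^b)+P_{\nabla_Lf}(\mu^a,e^b)+P_{\nabla_Rf}(e^a,\mu^b)+P_{\nabla_L\nabla_Rf}(\mu^a,\mu^b)+o_{L^2}(N^{-1/2}).
$$

At the center of $\Theta_\delta$, the four basic marks have covariance $\operatorname{diag}(1,1,s_1,s_2)$. By (8), $N\operatorname{var}(U_{12})\to\mathcal E_{s_1,s_2}(f)$. By (8) and Cauchy–Schwarz, the limit of $N\operatorname{var}(U_{aa})$ is at most $2\mathcal E_{s_a,s_a}(f)$. The covariances between $U_{11}$, $U_{12}$ and $U_{22}$ are $o(1/N)$.

Since $\mathcal E_{s,t}$ is continuous for $\|\cdot\|$, truncation shows that finitely supported functions approach the infimum defining $v_{ab}$. Choose one such function for each pair $a\le b$. Then the limiting variance of (5) at the center is at most $V_{\mathcal A}+\varepsilon/2$. Formula (8) is uniform on bounded parameter sets, and its limit is continuous in $(\Sigma,G)$. This proves (ii).

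### A.2 Proof of the Lower Bound

We may assume $s_2>0$. Otherwise, move the center to $G_0+\epsilon\Sigma_{\rho_0}$ in the original coordinates and shrink the neighborhood. This adds $\epsilon$ to both $s_a$, and cannot decrease (4).

**Step 1: the prior.** Let $\tau$, $G_{11}-s_1$, $G_{12}$ and $G_{22}-s_2$ be independent copies of $N^{-1/4}U$. Here $U$ has a $C^1$ density with compact support and finite Fisher information. Given $G$, draw $B$ uniformly from $\{B:B^\top B=G\}$. For large $N$, this prior is supported in $\Theta_\delta$.

The map $B\mapsto B^\top B$ sends Lebesgue measure to a multiple of $\det(G)^{(p-3)/2}\,dG$ [22, Theorem 2.1.14]. So the density of $B$ is proportional to the density of $G$ times $\det(G)^{-(p-3)/2}$.

Let $\mathsf p$ be the joint density of $(\tau,B)$ and the data, and put $\tilde e=\Sigma^{-1}e$. Then

$$
\nabla_{B_a}\log\mathsf p=\sum_iX_i\tilde e_i^a-(p-3)(BG^{-1})_a+B\upsilon_a,\tag{9}
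$$

$$
\partial_\tau\log\mathsf p=\frac N2\sum_{a,b}H_{ab}\sum_kP_k(\tilde e^a,\tilde e^b)+\upsilon_0 .\tag{10}
$$

Here $(BG^{-1})_a$ is the $a$th column. The prior scores $\upsilon_1,\upsilon_2\in\mathbb R^2$ and $\upsilon_0\in\mathbb R$ depend only on the parameter, and have $L^2$ norm $O(N^{1/4})$. From now on, outer expectations include the prior.

**Step 2: a limiting functional.** Let $\mathcal L$ be the left side in (i), which we may assume finite. Put $\Delta_N=\sqrt N(\hat\theta-\rho)$. Choose $N_j\to\infty$ with $\mathbb E\min(\Delta_{N_j}^2,j^2)\le\mathcal L+1/j$. This sequence is tight. Along a further subsequence, $\Delta_N$ converges in law to some $\Delta$ with $\mathbb E\Delta^2\le\mathcal L$.

Let $\varphi_R$ be truncation to $[-R,R]$. By (8) and a diagonal argument in $N$ and in integer $R$, we may assume that

$$
\Lambda(P)=\lim_R\lim_N\mathbb E\big[\varphi_R(\Delta_N)\sqrt N\,P\big]
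$$

exists for every $P=P_w(\xi,\zeta)$ with basic marks. Extend $\Lambda$ linearly. Cauchy–Schwarz gives

$$
\Lambda(P)^2\le\mathcal L\,\lim_NN\,\mathbb EP^2.\tag{11}
$$

Define functions $F^{\xi\zeta}$ on words by

$$
\Lambda(P_w(\xi,\zeta))=(-c)^{|w|-1}\pi_wF^{\xi\zeta}(w).
$$

Then $\Lambda(P_f(\xi,\zeta))=\langle f,F^{\xi\zeta}\rangle$ and $F^{\zeta\xi}=(F^{\xi\zeta})^\dagger$. Write $F_{ab}=F^{e^ae^b}$. The next three steps show that $F_{ab}$ behaves like the coefficient function in (3).

**Step 3: $F_{ab}$ vanishes on inadmissible words.** Let $w$ be inadmissible, of length $m$. Cut each fold into $k_0$ blocks of nearly equal size. The tuples with two indices in one block form a fraction $O(1/k_0)$ of $\mathcal I_w$. By (17) and Lemma 6, they contribute $O(k_0^{-1/2})$ to the $L^2$ norm of $\sqrt NP_w$.

Group the remaining tuples according to their $m$ distinct blocks. Let $P$ be the part of $P_w$ coming from one group. For a statistic $T$ and $E\subseteq\{1,\dots,m\}$, let $T^{(E)}$ be its value after the blocks indexed by $E$ are resampled independently under the same parameter. Put $\mathsf DT=\sum_E(-1)^{|E|}T^{(E)}$. Degeneracy gives

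$$
\mathbb E[\varphi_R(\Delta_N)P]=\mathbb E[\{\mathsf D\varphi_R(\Delta_N)\}P].
$$

An admissible set cannot meet all $m$ blocks, because $\mathcal A$ is closed under decreasing coordinates. So $\mathsf D$ annihilates $\mathcal C(\mathcal A)$, and therefore $\mathsf D\Delta_N\to0$ in probability.

Also, $\mathsf D\varphi_R(\Delta_N)$ is bounded by $2^mR$. It equals $\mathsf D\Delta_N$ unless some $|\Delta_N^{(E)}|\ge R$. Hence

$$
\limsup_N\mathbb E\{\mathsf D\varphi_R(\Delta_N)\}^2\le8^mR^2\,\mathbb P(|\Delta|\ge R).
$$

The right side tends to zero as $R\to\infty$, since $\mathbb E\Delta^2<\infty$. Thus each of the finitely many groups contributes zero in the iterated limit, and $|\Lambda(P_w)|=O(\sqrt{\mathcal L/k_0})$. Letting $k_0\to\infty$ proves the claim.

**Step 4: integration by parts.** The first assertion of Lemma 7 gives $F^{\mu^a\zeta}=s_a\nabla_LF^{e^a\zeta}$. By reversal, $F^{\xi\mu^b}=s_b\nabla_RF^{\xi e^b}$. Consequently

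$$
F^{\mu^ae^b}=s_a\nabla_LF_{ab},\qquad F^{e^a\mu^b}=s_b\nabla_RF_{ab},\qquad F^{\mu^a\mu^b}=s_as_b\nabla_L\nabla_RF_{ab}.\tag{12}
$$

The second assertion gives $\sum_k\pi_k\nabla_RF_{ab}(k)=0$. So the averages of $F_{ab}$ over words of lengths one and two have a common value, which we call $\eta_{ab}$.

Integration by parts in $\tau$ gives

$$
\mathbb E[\varphi_R(\Delta_N)\,\partial_\tau\log\mathsf p]=\sqrt N\,\mathbb P(|\Delta_N|<R).
$$

Insert (10), divide by $\sqrt N$, and use $\Sigma\to I_2$ and tightness. This yields

$$
\frac12\sum_{a,b}H_{ab}\eta_{ab}=1.\tag{13}
$$

**Step 5: Bessel's inequality.** Let $\xi$ and $\zeta$ range over the asymptotically orthonormal marks $e^1,e^2,\mu^1/\sqrt{s_1},\mu^2/\sqrt{s_2}$. Let $f^{\xi\zeta}$ be the restriction of $F^{\xi\zeta}$ to words of length at most $m_0$. Put

$$
P=\sum_{\xi,\zeta}P_{f^{\xi\zeta}}(\xi,\zeta),\qquad \mathcal S=\sum_{\xi,\zeta}\|f^{\xi\zeta}\|^2.
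$$

Then $\Lambda(P)=\mathcal S$, and $N\mathbb EP^2\to2\mathcal S$ by (8). So (11) gives $\mathcal L\ge\mathcal S/2$. Let $m_0\to\infty$. By (12), Step 3 and homogeneity,

$$
\mathcal L\ge\frac12\sum_{a,b}\mathcal E_{s_a,s_b}(F_{ab})\ge\frac12\sum_{a,b}\eta_{ab}^2v_{ab}.
$$

By (13) and Cauchy–Schwarz, the last expression is at least $V_{\mathcal A}$. ∎

## B Proof of Theorem 2

All integrals in this section are against $\nu$. Define

$$
\mathcal Q=\int\Big\{\frac{g^2}\chi+\frac{x(1+tx)\ell_s}{1+sx}f_1^2+\frac{x(1+sx)\ell_t}{1+tx}f_2^2\Big\}+\frac D\gamma\,\omega^2,
$$

$$
\mathfrak m(\sigma,\varrho)=\int\Big\{(\sigma+\varrho x)g+\frac{(\varrho-s\sigma)x}{1+sx}f_1+\frac{(\varrho-t\sigma)x}{1+tx}f_2\Big\}+(\sigma d_0+\varrho d_1)\omega .
$$

Note that $D>0$, because $\nu((0,\infty))\le\gamma$ implies $d_1\ge0$. We will show that

$$
\pi v_{\rm sp}(s,t)=\min\{\mathcal Q:\mathfrak m(\sigma,\varrho)=\sigma\text{ for all }\sigma,\varrho\}.\tag{14}
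$$

This implies the theorem. For the Hilbert norm $\sqrt{\mathcal Q}$, the linear functional $\mathfrak m(1,\eta)$ has squared norm $J(\eta)$, and its representer is the vector in parentheses in (7). So the constraints force $\mathcal Q\ge1/J(\eta)$ for every $\eta$. At the minimizing $\eta$, this representer is orthogonal to that of $\mathfrak m(0,1)$. Hence (7) satisfies the constraints and has $\mathcal Q=1/J(\eta)$. This argument also applies with $\nu_N$ in place of $\nu$.

**Step 1: reduction to sequences.** The admissible words are $1^m$ and $1^i\,2\,1^j$. Put

$$
\mathsf a_m=\pi^mf(1^m),\qquad h_{ij}=\pi^{i+j}(1-\pi)f(1^i\,2\,1^j).
$$

On sequences indexed by $m\ge1$, use the norm $|u|^2=\sum_m\gamma^{m-1}u_m^2$ and the operator $(\nabla u)_m=u_m-u_{m+1}$. Let $\mathcal H_s$ be the space of sequences indexed by $i\ge0$, with squared norm $\sum_i\gamma^i\{u_i^2+s(u_i-u_{i+1})^2\}$. With $\mathsf z=\nabla\mathsf a-h_{0\cdot}-h_{\cdot0}$, substitution gives

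$$
\pi\mathcal E_{s,t}(f)=|\mathsf a|^2+s|\nabla\mathsf a-h_{0\cdot}|^2+t|\nabla\mathsf a-h_{\cdot0}|^2+st|\nabla\mathsf z|^2+\frac\kappa\gamma\|h\|^2_{\mathcal H_s\otimes\mathcal H_t}.
$$

Writing $\omega=h_{00}$, the constraints become $\mathsf a_1=1-\omega$ and $\mathsf z_1=-\omega$.

Let $\phi^s_i=q_\gamma(s)^i$, with $0^0=1$. By (2), $\langle\phi^s,u\rangle_{\mathcal H_s}=(1+r_s)u_0$. So there is an orthogonal decomposition

$$
h=\omega\,\phi^s\otimes\phi^t-\phi^s\otimes u-u'\otimes\phi^t+h^\circ,
$$

where $u_0=u'_0=0$ and $h^\circ$ vanishes on both axes. The array $h^\circ$ affects only the last norm, so we may set it to zero. Then

$$
\|h\|^2=\omega^2(1+r_s)(1+r_t)+(1+r_s)\|u\|_{\mathcal H_t}^2+(1+r_t)\|u'\|_{\mathcal H_s}^2 .
$$

The adjoint of $\nabla$ is $(\nabla^*u)_m=u_m-u_{m-1}/\gamma$, with $u_0=0$. Expanding the squares gives $|\nabla^*u|^2=|\nabla u|^2+u_1^2/\gamma$. Therefore

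$$
\|u\|_{\mathcal H_t}^2=\gamma\big(|u|^2+t|\nabla^*u|^2\big),\qquad |\nabla\mathsf z|^2=|\nabla^*\mathsf z|^2-\omega^2/\gamma .
$$

**Step 2: diagonalization.** The operators $\nabla^*\nabla$ and $\mathsf T=\nabla\nabla^*$ are bounded and tridiagonal, with cyclic vector $\mathbf e=(1,0,\dots)$. By (2),

$$
(1+s\nabla^*\nabla)\big(q_\gamma(s)^{m-1}\big)_{m\ge1}=(1+r_s)\mathbf e.\tag{15}
$$

So the integral $I$ of $1/(1+sx)$ against the spectral measure of $\nabla^*\nabla$ at $\mathbf e$ equals $1/(1+r_s)$. It is the positive solution of $1/I=1+s\{1-(1-I)/\gamma\}$. This is the Marchenko–Pastur equation [21, Chapter 3], so the spectral measure is $\nu$.

Since $\nabla\mathbf e=\mathbf e$, we have $\nabla F(\nabla^*\nabla)\mathbf e=F(\mathsf T)\mathbf e$. In particular, the spectral measure of $\mathsf T$ at $\mathbf e$ is $x\,d\nu$. Applying this identity to (15) gives $(\phi^s_m)_{m\ge1}=F_s(\mathsf T)\mathbf e$.

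Write $\mathsf a=g_0(\nabla^*\nabla)\mathbf e$, $u=f_1(\mathsf T)\mathbf e$ and $u'=f_2(\mathsf T)\mathbf e$. Put $y_1=\omega F_t-f_1$ and $y_2=\omega F_s-f_2$. Then

$$
\begin{aligned}
\pi\mathcal E_{s,t}(f)={}&\int\{g_0^2+sx(g_0-y_1)^2+tx(g_0-y_2)^2+stx^2(g_0-y_1-y_2)^2\}\\
&+\kappa\int x\{(1+r_s)(1+tx)f_1^2+(1+r_t)(1+sx)f_2^2\}\\
&+\frac{\omega^2}\gamma\{\kappa(1+r_s)(1+r_t)-st\}.
\end{aligned}
$$

The constraints are $c_1:=\omega+\int g_0=1$ and $c_2:=\omega+\int x(g_0-y_1-y_2)=0$.

**Step 3: completing squares.** Make the invertible change of variables

$$
\tilde g=g_0-\frac{sx\,y_1}{1+sx}-\frac{tx\,y_2}{1+tx},\qquad g=\tilde g+\frac{\omega st}\gamma x\chi .
$$

Substitution gives $\sigma c_1+\varrho c_2=\mathfrak m(\sigma,\varrho)$. The first integrand above equals

$$
\frac{\tilde g^2}\chi+\frac{sx(1+tx)}{1+sx}y_1^2+\frac{tx(1+sx)}{1+tx}y_2^2 .
$$

Insert $y_1^2=f_1^2+2\omega F_ty_1-\omega^2F_t^2$, and the analogous identity for $y_2$. Because $c_2=0$, the terms linear in $y_1$ and $y_2$ integrate to

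$$
\frac{2\omega st}\gamma\int x\Big(\frac{y_1}{1+sx}+\frac{y_2}{1+tx}\Big)=\frac{2\omega st}\gamma\Big(\omega+\int x\tilde g\Big).
$$

Completing the square in $\tilde g$ produces $\int g^2/\chi$. The remaining coefficient of $\omega^2$ is

$$
\frac1\gamma\Big[\kappa(1+r_s)(1+r_t)+st-\frac{st}\gamma\int\{(s+t)x+stx^2\}\chi\Big]=\frac D\gamma .
$$

Thus $\pi\mathcal E_{s,t}(f)=\mathcal Q$ under the constraints, which proves (14). ∎

## C Proof of Theorem 3

The pilot estimators are unbiased, with variance $O(N^{-2/3}+pN^{-4/3})$ uniformly on $\mathcal K$. They are therefore uniformly consistent. We condition on the pilot sample, so that the tuning point is deterministic. It suffices to prove three statements.

- (a) The estimator is unbiased at every parameter.
- (b) $N\operatorname{var}(\hat\theta)$ is bounded uniformly over tuning points and true parameters in $\mathcal K$.
- (c) If both converge to one point, then $N\operatorname{var}(\hat\theta)$ converges to $V_{\rm sp}$ at that point.

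In (c), we may pass to a subsequence along which $M$ converges. Its limit is a valid transformation at the limit point. Together with Theorem 2, this also shows that $V_{\rm sp}$ is continuous. We work in the transformed coordinates.

**Unbiasedness.** Put $\sigma=\Sigma_{ab}$ and $\varrho=G_{ab}$. Rotational invariance gives $\mathbb E\,\mathbf X^\top F(\mathsf K)\mathbf X=n_1\big(\int xF\,d\nu_N\big)I_p$. Hence

$$
\mathbb E\,B_a^\top\hat\beta^b[F]=\varrho\int xF\,d\nu_N,\qquad \mathbb E\,\frac{(\mathbf z^a)^\top F(\mathsf K)\mathbf z^b}{n_1}=\int(\sigma+\varrho x)F\,d\nu_N,
$$

$$
\mathbb E\,\hat\beta^a[F]^\top\hat\beta^b[\tilde F]=\gamma\int x(\sigma+\varrho x)F\tilde F\,d\nu_N .
$$

Inserting these in (6) gives $\mathbb EU_{ab}=\mathfrak m(\sigma,\varrho)$, computed with $\nu_N$. This equals $\sigma$ by Appendix B. So (a) holds.

**Reduction to random coefficients.** The estimator is quadratic in the responses and invariant under rotations of the covariates. Its variance is therefore a rotation-invariant polynomial in $B$, and such a polynomial is a polynomial in $B^\top B$. Thus $N\operatorname{var}(\hat\theta)=\mathcal P_N(\Sigma,G)$ for a polynomial $\mathcal P_N$ of degree at most two.

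Now let the rows of $B$ be i.i.d. $\mathcal N(0,G/p)$. The mean of the estimator does not depend on $B$, so its scaled variance in this auxiliary model is

$$
\tilde{\mathcal P}_N(\Sigma,G)=\mathbb E\,\mathcal P_N(\Sigma,B^\top B).
$$

The linear map $\mathcal P_N\mapsto\tilde{\mathcal P}_N$ acts on a fixed finite-dimensional space and tends to the identity.

In the auxiliary model, the responses are centered Gaussian given all covariates. Each $U_{ab}$ is $N^{-1}$ times a quadratic form in them. The matrix of this form and the covariance of the responses have operator norms bounded by a polynomial in $N^{-1/2}\|(X_1,\dots,X_N)\|$. This last quantity has bounded moments of every order. So the expected conditional variance is $O(1/N)$.

The conditional mean has variance $O(N^{-2})$. To see this, note that up to a constant it is a sum of terms of the forms

$$
\frac1{n_1}\operatorname{tr}h(\mathsf K)\qquad\text{and}\qquad\frac1{n_2p}\sum_{i\in\mathcal D_2}X_i^\top h(\mathbf X^\top\mathbf X/p)X_i,
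$$

where $h$ and $h'$ have polynomial growth, uniformly over tuning points. Given $\mathbf X$, a term of the second form has expected variance $O(N^{-2})$, and its mean is a normalized trace. The Gaussian Poincaré inequality gives

$$
\operatorname{var}\operatorname{tr}h(\mathsf K)\le\frac4p\,\mathbb E\operatorname{tr}\{\mathsf Kh'(\mathsf K)^2\}=O(1),
$$

which handles the traces.

So $\tilde{\mathcal P}_N$ is bounded at every point of an open set. Its coefficients are therefore bounded, and those of $\mathcal P_N$ differ from them by $o(1)$. This proves (b). It also reduces (c) to the auxiliary model with $\Sigma=I_2$ and $G=\operatorname{diag}(s_1,s_2)$.

**Limiting variance.** In that model, given the training data, the errors $B_a-\hat\beta^a[F_{s_a}]$ are independent and distributed as $\mathcal N(0,C_{s_a})$, where

$$
C_s=\frac sp\big(I_p+s\mathbf X^\top\mathbf X/p\big)^{-1},\qquad \operatorname{tr}C_s\to r_s,\qquad p\operatorname{tr}(C_sC_t)\to st\,d_1 .
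$$

Consider $U_{12}$. Changing the sign of all the residuals $\hat e^1_i$, or of all the $\hat e_i^2$, preserves their conditional law given the training data and the evaluation covariates. So the four terms of (6) are uncorrelated. Their variances are as follows.

- Up to $o(1/N)$, the first term has variance $\omega^2\,\mathbb E\{\operatorname{tr}(C_sC_t)+(1+\operatorname{tr}C_s)(1+\operatorname{tr}C_t)/n_2\}$.
- With $\mathbf b=\hat\beta^2[f_1]$, the second has variance $\mathbb E\{\mathbf b^\top C_s\mathbf b+(1+\operatorname{tr}C_s)\|\mathbf b\|^2/n_2\}$, again up to $o(1/N)$. The third is symmetric.
- The fourth has variance $n_1^{-1}\int g^2\chi^{-1}\,d\nu_N$.

Since $\operatorname{cov}(\mathbf z^a\mid\mathbf X)=I+s_a\mathsf K$, multiplying by $n_1$ gives the four terms of $\mathcal Q$ in the limit. Hence $N\operatorname{var}(U_{12})\to\mathcal Q/\pi=v_{12}$.

For $U_{aa}$, the two middle terms coincide. They are uncorrelated with the other two by the same sign change. The first and fourth terms are independent given $\mathbf X$, and their conditional means have negligible variance. Their variances are twice those listed, because products of independent Gaussian variables are replaced by squares. Hence $N\operatorname{var}(U_{aa})\to2v_{aa}$.

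Finally, $U_{11}$ and $U_{22}$ are independent given all covariates, so their covariance is $O(N^{-2})$. Both are uncorrelated with $U_{12}$, by the symmetry $Z^1\mapsto-Z^1$. Substitution in (5) proves (c). ∎

## D Proof of Proposition 4

Let $F_{\rm MP}$ be the limiting spectral law of $\mathbf X^\top\mathbf X/n$, where $n=N/2$. For penalties $\lambda_1,\lambda_2>0$, put

$$
h(x)=\frac x{(x+\lambda_1)(x+\lambda_2)},\quad g_1=\int xh\,dF_{\rm MP},\quad g_2=\gamma\int h\,dF_{\rm MP},\quad m_j=\int\frac{x\,dF_{\rm MP}}{x+\lambda_j}.
$$

The three estimators of [1] have the form

$$
\frac Cn\sum_{i\in\mathcal D_2}(A_i-\iota_1X_i^\top\hat\alpha)(Y_i-\iota_2X_i^\top\hat\beta)+\text{a function of }\mathcal D_1,
$$

with $(\iota_1,\iota_2)$ equal to $(0,0)$, $(1,0)$ or $(1,1)$. In all three cases, the normalizing constant can be written as

$$
C^{-1}=1-(1-\iota_1m_1-\iota_2m_2)\,g_2/g_1 .
$$

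Given $\mathcal D_1$, each summand is a product of centered jointly Gaussian variables with variances at least one. Its variance is therefore at least one, and $N\operatorname{var}(\hat\theta)\ge2C^2$.

For $\gamma\ge4$, the nonzero part of $F_{\rm MP}$ has mass $1/\gamma$. After normalization it has mean $\gamma$, variance $\gamma$, and support in $[\gamma/4,9\gamma/4]$. Hence $m_j\le1/\gamma$ and $g_2/g_1\le4$.

Since $|h'|\le h/x$, we have $\max h\le9\min h$ and $|h'|\le36\min h/\gamma$ on this interval. Under the normalized law, it follows that $|\operatorname{cov}(x,h)|\le36\,\mathbb Eh$. Thus $|g_1/g_2-1|\le36/\gamma$, and so $|C^{-1}|\le152/\gamma$. This proves the lower bound on the variance.

For the last assertion, take $f(1)=\pi^{-1}$, $f(11)=\pi^{-2}$, and $f=0$ on all other words. This gives $\pi v_{\rm sp}(s,t)\le1+st+\gamma(1+s)(1+t)$. ∎

## E Proof of Theorem 5

**The unrestricted minimizer.** Let $s\ge t$, $q=q_c(s)$ and $q'=q_c(t)$. Define a function of the word length by

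$$
f^*_m=q^{m-1}+(1-q)\sum_{j=0}^{m-2}q^j(q')^{m-2-j}.
$$

Then $f_1^*=f_2^*=1$ and $(S-q)(S-q')f^*=0$, where $S$ is the forward shift. Its norm is finite because $cq^2<1$.

Let $\nabla=1-S$, with adjoint taken for the weights $c^{m-1}$. For any $f$ of finite norm, the bilinear form associated with $\mathcal E_{s,t}$ satisfies

$$
\mathcal E_{s,t}(f^*,f)=\sum_mc^{m-1}\bar f_m\big[\{1+(s+t)\nabla^*\nabla+st\,\nabla^{*2}\nabla^2\}f^*\big]_m .
$$

For $m\ge3$, the operator in braces acts as $(1+sT)(1+tT)$, where $T=(1-S^{-1}/c)(1-S)$. By (2),

$$
1+sT=\Big\{\frac{S^{-1}}{(1-q)(1-cq)}-s\Big\}(S-q),
$$

and likewise for $t$. So all terms with $m\ge3$ vanish. Whenever $\bar f_1=\bar f_2=1$, it follows that

$$
\mathcal E_{s,t}(f)=\mathcal E_{s,t}(f^*)+\mathcal E_{s,t}(f-f^*).
$$

Thus $v_\infty=\mathcal E_{s,t}(f^*,f)$ for any such $f$. Taking $f=(1,1,0,\dots)$ gives

$$
v_\infty=1+c+(1-q)(1-q')\{c(s+t)+st(1+c-cq-cq')\}.
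$$

The identities $s(1-q)=r_s$ and $cq(1+r_s)=r_s$, and their analogues for $t$, reduce this to the stated formula.

**The excess risk.** Let $\epsilon_m=\sum\pi_w$, summed over inadmissible words of length $m$. Every feasible $f$ vanishes on those words. This gives the first inequality in

$$
\sum_mc^{m-1}\epsilon_m(f_m^*)^2\le v_{\mathcal A}-v_\infty\le C\sum_mc^{m-1}\epsilon_m(f_m^*)^2 .\tag{16}
$$

The second holds when $\epsilon_2=0$, with $C$ depending only on $(c,s,t)$. To obtain it, restrict $f^*$ to the admissible words and use the boundedness of $\nabla_L$ and $\nabla_R$.

If $G_0\ne0$, then $s_1>0$. Since $H$ is invertible, $H_{1b}\ne0$ for some $b$. For the pair $(s_1,s_b)$, every $f_m^*$ is positive. So (16) and (4) give $V_{\mathcal A}>V_\infty$ as soon as some $\epsilon_m>0$.

**The exponent.** For $K\ge2$ equal folds, $\epsilon_m$ is the probability that each letter occurs at least twice in a uniform word of length $m$. Therefore $\sum_m\epsilon_my^m/m!=(e^{y/K}-1-y/K)^K$. For $0<z<1$, this gives

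$$
\sum_m\epsilon_mz^m=\frac Kz\int_0^\infty\{e^{-x/z}(e^x-1-x)\}^K\,dx=\exp\{-K\Gamma(z)+o(K)\}.
$$

The last step uses the convergence of $L^K$ norms to the supremum norm. The function in braces is integrable and less than one, and it vanishes at zero and infinity. Hence $\Gamma(z)>0$. As a finite concave function of $1/z$, $\Gamma$ is continuous.

Now put $q=q_c(s_1)$ and $z=cq^2$. For the pair $(s_1,s_b)$ above, $c^{m-1}(f_m^*)^2\ge z^{m-1}$. For every pair, $f_m^*\le mq^{m-2}$, so $c^{m-1}(f_m^*)^2=O(z_1^m)$ for each $z_1\in(z,1)$.

The numbers $v_{ab}$ lie between one and a constant independent of $K$. By (4), $V_K-V_\infty$ is therefore comparable to $\sum_{a,b}H_{ab}^2\{v_{ab}-v_\infty(s_a,s_b)\}$. Apply (16), let $K\to\infty$, and then let $z_1\downarrow z$. ∎

## F Some Auxiliary Lemmas

Degenerate kernels evaluated on different index sets are orthogonal. So for a degenerate kernel $\Psi$ of order $m$, and any set $\mathcal I$ of tuples of distinct indices,

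$$
\mathbb E\Big(\sum_{\mathbf i\in\mathcal I}\Psi_{\mathbf i}\Big)^2\le m!\,|\mathcal I|\,\mathbb E\Psi^2.\tag{17}
$$

For a symmetric matrix $C$ and a mark $\xi$, Isserlis' formula gives

$$
\mathbb E\,QCQ=C+\operatorname{tr}(C)I_p,\qquad \mathbb E\,W(\xi)W(\xi)^\top=(\mathbb E\xi^2)I_p+(\mathbb EX\xi)(\mathbb EX\xi)^\top.\tag{18}
$$

**Lemma 6.** *Uniformly over bounded $(\Sigma,G)$ and marks with bounded coefficients, the kernel $\Psi$ of order $m$ has second moment $O(p^{m-1})$, and (8) holds.*

*Proof.* Words of different lengths give orthogonal statistics. For length one, the claim is Isserlis' formula. Let $m\ge2$. Iterating (18) gives

$$
\mathbb E\Psi^2=p^{m-1}\,\mathbb E\xi^2\,\mathbb E\zeta^2+O(p^{m-2}).
$$

Rotate the covariates so that the marks involve only their first two coordinates. Define

$$
\Psi^\circ_{\mathbf i}=\xi_{i_1}\zeta_{i_m}\sum_{\mathbf j}\prod_{l=1}^{m-1}X_{i_l,j_l}X_{i_{l+1},j_l},
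$$

where $j_1,\dots,j_{m-1}$ range over distinct elements of $\{3,\dots,p\}$. Each product consists of distinct entries of the design, and it determines $(\mathbf i,\mathbf j)$ up to simultaneous reversal. Different products are orthonormal and independent of all marks. Counting the pairs $(\mathbf i,\mathbf j)$ proves (8) with $\Psi^\circ$ in place of $\Psi$.

Let $u_j$ denote the coordinate vectors. For distinct $j,j'\ge3$,

$$
\mathbb E[W_1(\xi)\xi_1X_{1,j}]=(\mathbb E\xi^2)u_j,\qquad \mathbb E[Q_1X_{1,j}X_{1,j'}]=u_ju_{j'}^\top+u_{j'}u_j^\top .
$$

Multiplying these along the tuple shows that $\mathbb E\Psi\Psi^\circ=\mathbb E(\Psi^\circ)^2$. Hence $\mathbb E(\Psi-\Psi^\circ)^2=O(p^{m-2})$. By (17), replacing $\Psi$ by $\Psi^\circ$ changes $P_w$ by $O_{L^2}(N^{-1})$. ∎

**Lemma 7.** *Under the joint law of Section A.2, let $\varphi_N$ be uniformly bounded functions of the data and $\tau$. For every word $w$, all $a,b\in\{1,2\}$ and $\zeta\in\{e^b,\mu^b\}$,*

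$$
\sqrt N\,\mathbb E\Big[\varphi_N\Big\{\sum_kP_{kw}(e^a,\zeta)+cP_w(e^a,\zeta)-\frac c{s_a}P_w(\mu^a,\zeta)\Big\}\Big]\to0,
$$

$$
\sqrt N\,\mathbb E\Big[\varphi_N\sum_kP_k(e^a,\mu^b)\Big]\to0 .
$$

*Proof.* For an $\mathbb R^p$-valued polynomial $h$ in $B$ and the data, put

$$
\mathfrak d(h)=h^\top\nabla_{B_a}\log\mathsf p+\operatorname{div}_{B_a}h .
$$

The density $\mathsf p$ is $C^1$ and compactly supported in $B$. Integrating in $B$, with the data and $\tau$ fixed, gives $\mathbb E[\varphi_N\mathfrak d(h)]=0$.

For $h=B_b$, formula (9) gives

$$
\mathfrak d(h)=N\sum_kP_k(\tilde e^a,\mu^b)+3\cdot1_{a=b}+B_b^\top B\upsilon_a .
$$

Divide by $\sqrt N$. Since $\Sigma\to I_2$ uniformly on the support of the prior, Lemma 6 allows us to replace $\tilde e^a$ by $e^a$. This proves the second assertion.

For the first, let $m=|w|$ and take

$$
h=N^{-m}\sum_{\mathbf i\in\mathcal I_w}Q_{i_1}\cdots Q_{i_{m-1}}W_{i_m}(\zeta).
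$$

With $\tilde\mu=G^{-1}\mu$, we claim that

$$
\frac{\mathfrak d(h)}N=\sum_kP_{kw}(\tilde e^a,\zeta)+\frac pNP_w(\tilde e^a,\zeta)-\frac{p-3}NP_w(\tilde\mu^a,\zeta)+O_{L^2}(N^{-1}).\tag{19}
$$

This suffices, because $G\to\operatorname{diag}(s_1,s_2)$ and $\Sigma\to I_2$ uniformly.

The second term of (9) produces exactly the third term of (19). The last term of (9) produces $N^{-1}P_w(\upsilon_a^\top\mu,\zeta)=O_{L^2}(N^{-5/4})$. In the first term of (9), the indices $i$ outside the tuple produce exactly $\sum_kP_{kw}(\tilde e^a,\zeta)$.

What remains is $N^{-m-1}$ times the sum over $\mathcal I_w$ of a kernel $\Xi_0+\Xi_1+\dots+\Xi_m$. Labelling the observations of a tuple by $1,\dots,m$, we have

$$
\Xi_j=\tilde e_j^aX_j^\top Q_1\cdots Q_{m-1}W_m(\zeta)\qquad(1\le j\le m).
$$

The divergence contributes

$$
\Xi_0=\begin{cases}-1_{a=b}\,X_m^\top Q_1\cdots Q_{m-1}X_m,&\zeta=e^b,\\ 1_{a=b}\operatorname{tr}(Q_1\cdots Q_m),&\zeta=\mu^b.\end{cases}
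$$

Call a kernel *small* if it is degenerate and has second moment $O(p^m)$. By (17), a small kernel contributes $O_{L^2}(N^{-1})$. So it is enough to show that $\sum_j\Xi_j-p\,\Psi(\tilde e^a,\zeta)$ is small.

We use two bounds. First, (18) gives, for fixed vectors $x,y$ and $l\ge1$,

$$
\mathbb E(x^\top Q_1\cdots Q_ly)^2\le2(p+1)^{l-1}\|x\|^2\|y\|^2.\tag{20}
$$

Second, a polynomial $F$ of degree $d$ in Gaussian variables satisfies $\|F\|_4\le3^{d/2}\|F\|_2$ [23, Chapter 5]. Thus $\|F\tilde F\|_2\le C\|F\|_2\|\tilde F\|_2$ for polynomials of bounded degree.

Each remainder below is degenerate. In each observation, it either contains a centered function of the errors as a factor, or is linear in a centered $Q$ or $W$.

*Case $m=1$.* The sum $\Xi_1+\Xi_0$ equals $\|X_1\|^2\Psi$ if $\zeta=e^b$. It equals $(\|X_1\|^2-1)\Psi+1_{a=b}\operatorname{tr}Q_1$ if $\zeta=\mu^b$. Since $\operatorname{var}\|X_1\|^2=2p$, its difference from $p\Psi$ is small.

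*Case $m\ge2$, $j=1$.* Here $\Xi_1=(\|X_1\|^2-1)\Psi$, so $\Xi_1-p\Psi$ is small by Lemma 6.

*Case $1<j<m$.* Expanding $Q_j$ shows that $\Xi_j$ is $\tilde e_j^a$ times

$$
(X_j^\top Q_1\cdots Q_{j-1}X_j)(X_j^\top Q_{j+1}\cdots Q_{m-1}W_m)-X_j^\top Q_1\cdots Q_{j-1}Q_{j+1}\cdots Q_{m-1}W_m .
$$

By (18) and (20), the two factors have second moments $O(p^j)$ and $O(p^{m-j})$. The last term has second moment $O(p^{m-1})$. Hence $\Xi_j$ is small.

*Case $j=m\ge2$.* If $\zeta=e^b$, then

$$
\Xi_m+\Xi_0=(\tilde e_m^ae_m^b-1_{a=b})\,X_m^\top Q_1\cdots Q_{m-1}X_m,
$$

which is small by (20). If $\zeta=\mu^b$, then $\Xi_m$ is small by (20), and

$$
\mathbb E\,\Xi_0^2\le2\,\mathbb E\|Q_1\cdots Q_{m-1}\|_F^2=2p(p+1)^{m-1}.
$$

So $\Xi_0$ is small as well. This proves (19) and the lemma. ∎
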